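# Telling Measurement from Mechanistic Anomalies Without a Model of the Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomalous reading may come from a faulty sensor or from a fault in the process it measures. Current root cause analysis separates the two by fixing a model of the mechanisms and preferring few faults. We ask when a sensor fault remains provable if a rival explanation may rewrite every mechanism and blame any other sensor. The answer is graphical. If the families of a node and its children are nested, mechanisms can imitate every fault of its sensor exactly. At every other node, the contaminated distribution determines the sensor's anomaly rate and outlier law, even when all sensors are faulty. This requires a strengthened form of faithfulness, which we prove for every faithful linear Gaussian model, for almost every polynomial Gaussian model with mechanistic anomalies, and for an open dense set of nonparametric mechanisms. Under completeness and injectivity conditions, the same criterion governs sensors whose failures depend on the true value.

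## 1 Introduction

A wrong reading calls for repairing a sensor, whereas a wrong process calls for inspecting the plant. Suhr, Kaltenpoth and Vreeken [1] formalize this distinction. A *mechanistic* anomaly replaces a latent causal variable and propagates to its descendants. A *measurement* anomaly replaces only the readout. Since one sensor fault can resemble several mechanism faults, they prefer the explanation with fewer faults, and they prove identifiability of the anomaly rates once the clean model and the outlier laws are fixed. Could an analyst who rejects these choices fit the same data equally well and declare the sensor healthy?

Consider the chain *pump setting → pressure → flow*. Independent mechanistic anomalies, however frequent, leave setting and flow independent given pressure. A faulty pressure gauge typically breaks this independence, because the flow keeps following the true pressure. Now add a direct edge from setting to flow. Mechanistic anomalies still propagate, but the graph implies no independence, and every fault of the gauge can be absorbed into the mechanisms.

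General graphs are harder. The relevant independence may condition on many variables, each read by an unreliable sensor, and their faults might cancel or implicate the wrong sensor.

We make three contributions. (i) We characterize the nodes at which mechanisms can imitate a sensor fault, and show that at all other nodes the sensor is identifiable against arbitrary rival mechanisms. (ii) We show that at the identifiable nodes the exact posterior probability of a sensor fault, and the law of the corrected value, are identified for each sample. (iii) We extend the criterion to sensors with value-dependent failures.

## 2 Related Work

The closest work is [1]. It identifies both rates at all non-sink nodes of a generic polynomial Gaussian model, given the graph, the clean densities and Gaussian outlier laws. We assume none of these to be known, and determine which conclusions about sensors survive.

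Measurement anomalies are a form of independent cellwise contamination [2]. Causal discovery under measurement error is best understood for linear models with additive errors [3, 4] and for discrete trees [5]. Corrupted nodes are known to create spurious links in their neighborhood [6]. Three conditionally independent views can identify a latent variable [7, 8]. Our single-separator formula uses that idea, and our use of completeness follows Hu and Schennach [8]. To our knowledge, no earlier result characterizes the identifiable sensors of a general nonparametric DAG.

The nodes in our criterion turn out to be the *removable* nodes that Mokhtarian et al. [9] introduced to speed up structure learning. Our typicality argument borrows the interpolation of kernels from Boeken, Forré and Mooij [10]. Eliminating unknown one-variable factors by annihilating functionals is the device behind Tao's slice-rank method [11].

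## 3 Causal Model

Let $G$ be a DAG on $V=\{1,\dots,d\}$, with real latent variables $X_j^*$ and readouts $X_j$. Write $\mathrm{Pa}(j)$ for the parents of $j$ and $\mathrm{Fa}(j)=\mathrm{Pa}(j)\cup\{j\}$ for its family. Every node counts as its own ancestor.

### 3.1 Mechanisms and Sensors

The latent law $P^*$ is Markov to $G$, that is, a product of kernels $k_j(dx_j\mid x_{\mathrm{Pa}(j)})$. Mechanistic anomalies at rate $\pi_j$ turn a clean kernel $k_j^0$ into $k_j=(1-\pi_j)k_j^0+\pi_jh_j$. Arbitrary kernels therefore cover all hard and soft mechanistic anomalies that use independent randomness at different nodes.

We call the mechanisms *regular* if they have bounded, jointly continuous, positive densities. We then write $p_S$ for the density of $X_S^*$.

**Definition 3.1 (Replacement sensor).** Let $u_j$ be any nonnegative measure on $\mathbb R$ of mass $\omega_j<1$. With probability $1-\omega_j$ the sensor reports $X_j^*$. Otherwise it sets $W_j=1$ and reports an independent draw from $u_j/\omega_j$. Its kernel is
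$$K_j(\xi,\cdot)=(1-\omega_j)\delta_\xi+u_j .$$

Sensors act independently, so the observed law is $P=KP^*$ with $K=\bigotimes_jK_j$.

**Definition 3.2 (Explanation).** An explanation of $P$ is a triple $(G',P',K')$ of a DAG, a law Markov to it, and replacement sensors, such that $K'P'=P$.

A rival explanation need not be regular or faithful.

### 3.2 Removable Nodes

**Definition 3.3 (Removable node).** Let $c_1,\dots,c_m$ be the children of $j$ in a topological order. The node $j$ is removable if
$$\mathrm{Fa}(j)\subseteq\mathrm{Fa}(c_1)\subseteq\dots\subseteq\mathrm{Fa}(c_m).$$

This restates the graphical characterization in [9]. Sinks are removable, and so are roots with one child.

## 4 Identifiability of Measurement Anomalies

We first treat removable nodes and then all others. Proofs are in the appendix.

**Imitation.** At a removable node, no amount of data rules out a perfect sensor.

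**Theorem 4.1 (Imitation).** *Let $(G,P^*,K)$ explain $P$ and let $j$ be removable. Passing coordinate $j$ of $P^*$ through any Markov kernel gives a law Markov to $G$, in which only the mechanisms of $j$ and its children change. Consequently, for every measure $0\le u'\le u_j$, including $u'=0$, some explanation of $P$ on $G$ has outlier measure $u'$ at $j$ and the same sensors elsewhere.*

**A single separator.** Suppose $j$ alone d-separates $a$ and $b$, the mechanisms are regular, and the outlier measures have continuous densities. The observed densities $q$ satisfy
$$q_{abj}(\cdot,\cdot,x)-s\,q_{ab}=(K_a\otimes K_b)\big[(1-\omega_j)\,p_{abj}(\cdot,\cdot,x)+(u_j(x)-s)\,p_{ab}\big].$$
As a function of $(x_a,x_b)$, the first term in brackets has rank one. The sensors are invertible and so preserve rank. Hence, if $p_{ab}$ has rank at least three,
$$u_j(x)\text{ is the unique }s\text{ for which }q_{abj}(\cdot,\cdot,x)-s\,q_{ab}\text{ has rank one.}\tag{1}$$

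**Faulty conditioning variables.** In general, the separator also contains a set $C$ of other nodes. We eliminate their sensors without identifying them.

Let $S=\{a,b\}\cup C$. A *grid* is a product $\prod_{v\in S}I_v$ of finite sets of reals. Let $t=(t_c)_{c\in C}$ consist of nonzero vectors $t_c\in\mathbb C^{I_c}$. A *$t$-contrast* $\Delta$ applies, in each coordinate $c\in C$, one functional of the form
$$h\mapsto t_c(y)h(x)-t_c(x)h(y),\qquad x,y\in I_c .$$
It annihilates every function whose dependence on some $x_c$ is through a factor $t_c(x_c)$, and it turns $p_S$ into a matrix $\Delta p_S$ on $I_a\times I_b$. For $C=\emptyset$ it is the identity.

**Definition 4.2 (Contrast faithfulness).** A grid *witnesses* $(a,b\mid C)$ if for every $t$ some $t$-contrast satisfies $\operatorname{rank}\Delta p_S>2^{|C|+2}$. The set $S$ is *linked* if joining those of its nodes that share an ancestor gives a connected graph. Regular mechanisms are *contrast-faithful* if $(a,b\mid C)$ has a witnessing grid whenever $S$ is linked and $a,b$ are d-connected given $C$.

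This condition concerns only the true mechanisms. It does not involve the sensors or the rival.

**Theorem 4.3 (Identifiability).** *Let $(G,P^*,K)$ explain $P$ with contrast-faithful mechanisms. Let $(G',P',K')$ be any explanation of $P$ in which $G'$ has at most as many edges as $G$. Then $G'$ is Markov equivalent to $G$, and $u_j'=u_j$ at every non-removable node $j$ of $G$.*

The case $G'=G$ is that of a known graph. Some restriction on $G'$ is unavoidable, since a complete DAG with perfect sensors explains any distribution. Together, Theorems 4.1 and 4.3 show that **a faulty sensor is identifiable if and only if its node is not removable**, provided the mechanisms are contrast-faithful. The next theorem shows that they typically are.

**Theorem 4.4 (Typicality).**

1. *Every faithful linear Gaussian model is contrast-faithful.*
2. *Fix continuous functions $f_j$ and bounded continuous kernel densities $h_j$, and let*
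$$k_j=(1-\pi_j)\,\mathcal N\big(f_j(x_{\mathrm{Pa}(j)})+m_j,\ \sigma_j^2\big)+\pi_jh_j .$$
*Suppose the $f_j$ are differentiable at some $x^\circ\in\mathbb R^d$, and the linear Gaussian model with coefficients $\partial_if_j(x^\circ)$ is faithful for some noise variances. Then contrast faithfulness holds for almost every $(m,\sigma,\pi)\in\mathbb R^d\times(0,\infty)^d\times[0,1)^d$. In particular, it holds for almost every polynomial Gaussian model of [1].*
3. *Contrast-faithful mechanisms are open and dense among regular mechanisms on $G$ in the supremum norm.*

## 5 Diagnosis and Value-Dependent Failures

**Diagnosing a sample.** The posterior in [1] sums over exponentially many anomaly assignments. Its marginal for a sensor fault depends only on $P$ and $u_j$.

**Corollary 5.1 (Posterior and repair).** *In Theorem 4.3, let $j$ be non-removable. Both explanations give the same posterior*
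$$\Pr(W_j=1\mid X=x)=\frac{d(u_j\otimes P_{-j})}{dP}(x),$$
*which equals $u_j(x_j)/q(x_j\mid x_{-j})$ when densities exist. They also give the same law of $X_j^*$ given $X$ and $W_j=1$.*

*Proof.* The indicator $W_j$ and the outlier draw are independent of $(X_j^*,X_{-j})$. Thus $\Pr(W_j=1,X\in\cdot)=u_j\otimes P_{-j}$, and $(X_j^*,X_{-j})$ has law $(P-u_j\otimes P_{-j})/(1-\omega_j)$. Given $X$ and $W_j=1$, the value $X_j^*$ follows its conditional law given $X_{-j}$. ∎

**Value-dependent sensors.** Real sensors may fail more often at extreme values, or report a distorted version of the truth. Call a Markov kernel $K_v$ a *majority sensor* if $\inf_\xi K_v(\xi,\{\xi\})>1/2$. Its failures are otherwise arbitrary.

**Theorem 5.2 (Majority sensors).** *Let $P^*$ have regular mechanisms. Let $b$ be a child of $j$, put $D=\mathrm{Pa}(b)$, and let $a\notin\mathrm{Fa}(b)$ be a non-descendant of $b$. Assume:*

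- *(Completeness) If $h$ is bounded and $E[h(X_D^*)\mid X_b^*]=0$ almost surely, then $h(X_D^*)=0$ almost surely.*
- *(Injectivity) The map $\xi_j\mapsto\mathrm{Law}(X_a^*\mid X_D^*=\xi)$ is injective for a set of $\xi_{D\setminus j}$ of positive measure.*

*Suppose $KP^*=K'P'$, where all sensors are majority sensors and $P'$ is Markov to $G$ with a density. Then $K_j'(\xi,\cdot)=K_j(\xi,\cdot)$ for almost every $\xi$. At every non-removable $j$, the assumptions hold for some $a$, $b$ and regular mechanisms.*

Theorem 4.1 allows arbitrary kernels, so the graphical boundary stays the same.

## 6 Examples

**Polytrees.** The removable nodes of a polytree are its sinks and its roots with one child. Every other node separates two of its neighbors, which is the setting of (1). In the introductory graph $W\leftarrow X\to Y\to Z$ of [1], the sensors of $X$ and $Y$ can thus be identified without counting faults.

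**A mediator.** In the triangle $X\to M\to Y$, $X\to Y$, all nodes are removable. The two anomaly types at $M$ are distinguishable in [1], but this relies on restricting the mechanisms. Giving $M$ a new child with no other parent makes $M$ non-removable.

**Ordinary faithfulness is not enough.** Take the fork $a\leftarrow j\to b$, where $X_j^*$ has the standard normal density $\phi$. Given $X_j^*=\xi$, let the children have densities $\phi(y)(1+\theta(\xi)\tanh y)$ and $\phi(y)(1+\eta(\xi)\tanh y)$, with
$$\theta(\xi)=\tfrac14\sin\xi,\qquad \eta(\xi)=\tfrac14(\cos\xi-e^{-1/2})+\varepsilon\theta(\xi).$$
Both functions have mean zero. For small $\varepsilon>0$ we have $\kappa=E[\theta\eta]>0$, the model is regular and faithful, and $s=\max(0,-1-\theta\eta/\kappa)$ is not identically zero.

Give $j$ the outlier density $s\phi/(1+\int s\phi)$, and give $a,b$ perfect sensors. In the basis $(\phi,\phi\tanh)$, the observed law of $(X_a,X_b)$ given $X_j$ has a coefficient matrix proportional to
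$$\begin{pmatrix}1+s&\eta\\ \theta&\theta\eta+s\kappa\end{pmatrix}.$$
Its determinant is $s(\theta\eta+\kappa+s\kappa)=0$. The observed law is therefore Markov to the fork and admits perfect sensors. Here $p_{ab}$ has rank two, so the threshold in (1) is sharp.

## 7 Conclusion

We asked when a sensor fault can be established without modeling the mechanisms. For typical mechanisms, this is possible exactly at the non-removable nodes. There, the data determine the anomaly rate, the outlier law and the posterior probability that a given reading is faulty.

**Limitations.** The results concern population distributions, and we give no sample complexity or experiments. Faults at different nodes must use independent randomness. Splitting a mechanism into clean and anomalous parts still requires a definition of normal behavior. The completeness condition of Theorem 5.2 is restrictive: it fails, for example, for a linear Gaussian child with two parents.

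**Future Work.** With hidden confounders, constraints beyond conditional independence may identify further sensors, and an exact criterion is open. It would also be useful to know how the sample complexity grows with the size of the separator.

## A Appendix

We use two standard results. DAGs with the same skeleton and unshielded colliders are Markov equivalent [12]. On any DAG, Lebesgue-almost every linear Gaussian model is faithful [13].

### A.1 Removable nodes and imitation

**Lemma A.1.** *If $j$ is not removable, it has a child $b$, and $b$ has a non-descendant $a\notin\mathrm{Fa}(b)$, such that $a$ is d-connected to both $j$ and $b$ given $C=\mathrm{Pa}(b)\setminus\{j\}$. Moreover, $C\cup\{j\}$ d-separates $a$ and $b$.*

*Proof.* Put $c_0=j$, choose $i$ with $\mathrm{Fa}(c_i)\not\subseteq\mathrm{Fa}(c_{i+1})$, and let $b=c_{i+1}$.

- If $i=0$, take $a\in\mathrm{Pa}(j)\setminus\mathrm{Fa}(b)$ and the path $a\to j\to b$.
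- If $i\ge1$ and $c_i\notin\mathrm{Pa}(b)$, take $a=c_i$ and the path $a\leftarrow j\to b$.
- Otherwise $c_i\in C$. Take $a\in\mathrm{Pa}(c_i)\setminus\mathrm{Fa}(b)$ and the path $a\to c_i\leftarrow j\to b$.

Each path is open given $C$. In each case $a$ precedes $b$ and is not its parent, so $\mathrm{Pa}(b)$ separates them. ∎

*Proof of Theorem 4.1.* Let $N$ be the kernel. Generate variables $Y_v$ in topological order from the original mechanisms, with one change. At $j$, draw a hidden value $\xi$ from $k_j$ and then $Y_j\sim N(\xi,\cdot)$. The children of $j$ use $\xi$ in place of $Y_j$. Then $Y$ has the law in question.

Put $c_0=j$. We claim that after $Y_{c_i}$ is drawn, and until the next child is drawn, the law of $\xi$ given all $Y$'s so far is a kernel $\gamma_i(d\xi\mid y_{\mathrm{Fa}(c_i)})$.

At $j$, the law of $(\xi,Y_j)$ given the past depends only on $y_{\mathrm{Pa}(j)}$. Its marginal is a new mechanism for $j$, and its disintegration gives $\gamma_0$.

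A node that is not a child of $j$ is drawn from earlier $Y$'s and fresh randomness. It keeps its mechanism and leaves the conditional law of $\xi$ unchanged.

At $c=c_{i+1}$, the law of $(\xi,Y_c)$ given the earlier $Y$'s is
$$\gamma_i(d\xi\mid y_{\mathrm{Fa}(c_i)})\;k_c(dy_c\mid \xi,y_{\mathrm{Pa}(c)\setminus j}).$$
This depends only on $y_{\mathrm{Pa}(c)}$, because $\mathrm{Fa}(c_i)\subseteq\mathrm{Pa}(c)$. Its marginal is a new mechanism for $c$, and its disintegration gives $\gamma_{i+1}$. This proves the claim and shows that $Y$ is Markov to $G$.

Finally, let $u'$ have mass $\omega'$, and let $N$ be the replacement sensor with outlier measure $(u_j-u')/(1-\omega')$. Applying $N$ and then the sensor with outlier measure $u'$ gives $K_j$. ∎

### A.2 Stability of witnesses

**Lemma A.2.** *(a) For regular mechanisms, each $p_S$ is continuous. If uniformly bounded kernel densities converge pointwise to kernel densities, the corresponding $p_S$ converge pointwise.*

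*(b) Fix the sizes of a grid. Let $B$ be the set of complex arrays $F$ for which some $t$ makes every $t$-contrast of $F$ have rank at most $2^{|C|+2}$. Then $B$ is the common zero set of a family of polynomials.*

*Proof.* (a) For fixed $x_S$, the product $\prod_{v\notin S}k_v$ is a probability density in $x_{V\setminus S}$, and $p_S(x_S)$ is the integral of the bounded function $\prod_{v\in S}k_v$ against it. When $x_S$ or the kernels converge, this density converges in $L^1$ by Scheffé's lemma. Dominated convergence gives both claims.

(b) The rank conditions say that certain minors vanish. These are polynomial in $F$ and homogeneous in each $t_c$. Thus $B$ is the projection of an algebraic set along a product of complex projective spaces. Such a projection is algebraic, by the main theorem of elimination theory. ∎

In particular, a witnessing grid remains one when its coordinates move slightly. By Fubini's theorem, **a witnessing grid can therefore be chosen to avoid any given Lebesgue-null subset of $\mathbb R^S$.**

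### A.3 Identifiability of replacement sensors

**Lemma A.3.** *Let $P^*$ be contrast-faithful, and let $K'P'=KP^*$ for a probability measure $P'$ and replacement sensors. Let $a,b$ be d-connected given $C$ in $G$.*

*(i) Under $P'$, coordinates $a,b$ are not independent given $C$.*

*(ii) If they are independent given $C\cup\{j\}$ under $P'$, and $C\cup\{j\}$ d-separates them in $G$, then $u_j'=u_j$.*

*Proof.* **Step 1: Comparing the explanations.** On finite signed measures, $K_v$ acts by $\nu\mapsto(1-\omega_v)\nu+\nu(\mathbb R)u_v$. Its inverse is $\nu\mapsto(\nu-\nu(\mathbb R)u_v)/(1-\omega_v)$. Hence $P'=(\bigotimes_vL_v)P^*$, where
$$L_v\nu=\alpha_v\nu+\nu(\mathbb R)\beta_v,\qquad \alpha_v=\frac{1-\omega_v}{1-\omega_v'}>0,\qquad\beta_v=\frac{u_v-u_v'}{1-\omega_v'}.$$

**Step 2: Reduction to a linked set.** Let $D$ be the component of $a$ in the shared-ancestor graph on $S=\{a,b\}\cup C$, and let $E=S\setminus D$. The ancestor sets $\mathrm{An}(D)$ and $\mathrm{An}(E)$ are disjoint, and no edge joins them.

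An open path from $a$ to $b$ lies in $\mathrm{An}(S)$, hence in $\mathrm{An}(D)$. So $b\in D$. Its colliders have no descendants in $E$, so the path is open given $C\cap D$. In case (ii), adding $j$ blocks the path, so $j$ lies on it and $j\in\mathrm{An}(D)$.

Under $P^*$, the coordinates in $E$ are independent of those in $\mathrm{An}(D)$. The coordinatewise maps $L_v$ preserve this independence. Under both laws we can therefore drop $E$ from the conditioning sets, and so assume that $S$ is linked.

**Step 3: Densities.** Let $\mu_v$ be Lebesgue measure plus the variation of the singular part of $\beta_v$. Let $e_v$ and $g_v$ be the $\mu_v$-densities of Lebesgue measure and of $\beta_v$. Then $e_v=1$ Lebesgue-almost everywhere. For $T\subseteq V$, the marginal $P_T'$ has the $\bigotimes_{v\in T}\mu_v$-density
$$p_T'(x)=\sum_{U\subseteq T}p_U(x_U)\prod_{v\in U}\alpha_ve_v(x_v)\prod_{v\in T\setminus U}g_v(x_v).\tag{2}$$
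If $a,b$ are independent given $T\setminus\{a,b\}$ under $P'$, then $p_T'$ is almost everywhere the product of a function free of $x_a$ and a function free of $x_b$.

**Step 4: Counting ranks.** For (ii), put $T=S\cup\{j\}$ and suppose $\beta_j\ne0$. By Fubini's theorem, there is an $x_j$ with $g_j(x_j)\neq0$ at which this factorization holds for Lebesgue-almost every $x_S$. Choose a witnessing grid on which it holds and on which $e_v=1$ for all $v\in S$.

For $c\in C$, let $t_c$ be the restriction of $g_c$ to $I_c$, or any nonzero vector if that restriction vanishes. Every $t$-contrast annihilates the terms of (2) with $C\not\subseteq U$. The remaining terms with $a\notin U$ or $b\notin U$ sum to a matrix $M$ of rank at most two. Therefore
$$\Delta p_T'(\cdot,x_j)=\Big(\prod_{v\in S}\alpha_v\Big)\Big[\alpha_je_j(x_j)\,\Delta p_T(\cdot,x_j)+g_j(x_j)\,\Delta p_S\Big]+M .$$
The density $p_T$ factorizes everywhere, by d-separation and regularity. Thus $\Delta p_T'(\cdot,x_j)$ and $\Delta p_T(\cdot,x_j)$ are each sums of $2^{|C|}$ matrices of rank at most one. Every $t$-contrast consequently satisfies
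$$\operatorname{rank}\Delta p_S\le2^{|C|+1}+2\le2^{|C|+2}.$$
This contradicts the choice of grid. Hence $\beta_j=0$, which means $u_j'=u_j$.

For (i), assume independence and repeat the argument with $T=S$. Now $\Delta p_S'=(\prod_{v\in S}\alpha_v)\Delta p_S+M$, so $\operatorname{rank}\Delta p_S\le2^{|C|}+2$. This is again a contradiction. ∎

*Proof of Theorem 4.3.* By Lemma A.3(i), every d-separation in $G'$ holds in $G$. Nodes that are non-adjacent in $G'$ are therefore non-adjacent in $G$, and the edge count forces equal skeletons.

For an unshielded triple $a-c-b$, take a set that separates $a,b$ in $G'$, and hence in $G$. In either graph, $c$ is a collider exactly when it lies outside this set. So the graphs are Markov equivalent, and $P'$ is Markov to $G$.

For non-removable $j$, apply Lemma A.3(ii) to the triple from Lemma A.1. ∎

### A.4 Contrast faithfulness of linear Gaussian models

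*Proof of Theorem 4.4(1).* Let $a,b$ be d-connected given $C$, with $S$ linked, and let $\Lambda$ be the precision matrix of $X_S^*$. Faithfulness gives $\Lambda_{ab}\ne0$. It also makes nodes with a shared ancestor correlated. So no partition of $S$ makes the covariance block diagonal, and the graph of nonzero entries of $\Lambda$ is connected.

Order $C$ as $c_1,\dots,c_n$ so that each $c_i$ has a neighbor in $S_{i-1}$ in this graph, where $S_i=\{a,b,c_1,\dots,c_i\}$. Call a function on $\mathbb R^{S_i}$ *admissible* if it is not identically zero and has the form
$$F(x)=e^{-x^\top\Lambda_{S_iS_i}x/2}\sum_k\gamma_ke^{\ell_k(x)},$$
with finitely many complex $\gamma_k$ and real linear forms $\ell_k$. The density $p_S$ is admissible. A contrast in $x_{c_i}$ maps an admissible function on $\mathbb R^{S_i}$ to zero or to an admissible function on $\mathbb R^{S_{i-1}}$.

**Step 1: Infinite rank.** Let $F$ be admissible, and let $v\neq w$ in $S_i$ satisfy $\Lambda_{vw}\ne0$. Fix the other coordinates so that $F$ does not vanish identically. Up to nonvanishing factors in $x_v$ alone and $x_w$ alone, it equals
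$$\sum_k\tilde\gamma_k(x_w)\,e^{(\lambda_k-\Lambda_{vw}x_w)x_v},$$
with distinct real $\lambda_k$ and with $\tilde\gamma_1\ne0$ on some interval. In that interval, choose infinitely many values of $x_w$ whose finite sets of exponents are pairwise disjoint. The resulting functions of $x_v$ are linearly independent. So $F$ has infinite rank between $x_v$ and the remaining variables.

**Step 2: Building the grid.** We choose $I_{c_n},\dots,I_{c_1}$ in this order. We maintain the property that, for all unit vectors $t_c$ on the sets chosen so far, some contrast $F$ of $p_S$ in those coordinates is nonzero. Initially $F=p_S$.

At stage $i$, Step 1 gives such an $F$ a nonzero $2\times2$ minor between $x_{c_i}$ and the other variables. The same evaluation points work for all nearby $t$. Since the product of unit spheres is compact, finitely many minors cover all $t$. Let $I_{c_i}$ collect their $x_{c_i}$-coordinates.

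Now take $t_{c_i}\neq0$ and $y\in I_{c_i}$ with $t_{c_i}(y)\ne0$. If all its contrasts annihilated $F$, then $F(x,\cdot)=t_{c_i}(x)F(y,\cdot)/t_{c_i}(y)$ for every $x\in I_{c_i}$, contradicting the nonzero minor. The property is thus maintained.

After the last stage, Step 1 applies with $(v,w)=(a,b)$. The same compactness argument, with minors of size $2^{|C|+2}+1$, gives $I_a$ and $I_b$. ∎

### A.5 Contrast faithfulness beyond linear Gaussian models

*Proof of Theorem 4.4(2).* There are finitely many triples $(a,b\mid C)$, so fix one that requires a witness.

**Step 1: One good parameter.** Let $s_j^2$ be noise variances that make the linearization faithful. Set $\pi=0$, $m_j=x_j^\circ-f_j(x^\circ)$ and $\sigma_j=\varepsilon s_j$. The variables $(X^*-x^\circ)/\varepsilon$ have mechanisms
$$\mathcal N\big(\varepsilon^{-1}[f_j(x^\circ+\varepsilon y)-f_j(x^\circ)],\ s_j^2\big).$$
Their densities are uniformly bounded and converge pointwise to those of the linearization as $\varepsilon\to0$. By part (1) and Lemma A.2, a witnessing grid exists for small $\varepsilon$. Undoing the rescaling gives a witnessing grid $I$ for $X^*$. By Lemma A.2(b), some polynomial $\Phi$ vanishes on $B$ and satisfies $\Phi(p_S|_I)\neq0$ at this parameter.

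**Step 2: Analyticity.** Keep $I$ fixed and put $\tau_j=\sigma_j^{-2}$. Each entry of $p_S|_I$ is a polynomial in $\pi$ whose coefficients are integrals of products of Gaussian kernels and kernels $h_j$. For complex $(m_j,\tau_j)$ near a real point $(\bar m_j,\bar\tau_j)$ with $\bar\tau_j>0$, there is a constant $A$ such that
$$\big|\tau_j^{1/2}e^{-\tau_j(r-m_j)^2/2}\big|\le Ae^{-\bar\tau_jr^2/4}\qquad\text{for all real }r.$$
Take $r=x_j-f_j(x_{\mathrm{Pa}(j)})$. Each integrand is then dominated by a constant times a product of bounded kernel densities, which is integrable over $x_{V\setminus S}$. The integrals are therefore locally holomorphic.

Thus $\Phi(p_S|_I)$ is analytic in $(m,\sigma,\pi)$ on a connected domain and not identically zero. Its zero set is null, and outside that set $I$ is a witness.

For polynomial mechanisms, take $x^\circ=0$ and let $m_j$ be the constant term. Almost every choice of linear coefficients is faithful for some noise variances. The good parameters form an open set by Lemma A.2, so Fubini's theorem gives the last claim. ∎

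*Proof of Theorem 4.4(3).* Openness follows from Lemma A.2. For density, take any regular mechanisms $h_j$ and faithful linear $f_j$. Part (2) gives good parameters with $m_j\in(0,1)$, $\sigma_j\in(1,2)$ and all $\pi_j$ arbitrarily close to one. The resulting $k_j$ approach $h_j$ uniformly. ∎

### A.6 Value-dependent sensors

*Proof of Theorem 5.2.* **Step 1: A signed coupling.** A majority sensor satisfies $\|K_v-\mathrm{Id}\|<1$ on finite signed measures. By the Neumann series, its inverse is a bounded signed kernel with rows of mass one. So $P'=(\bigotimes_vL_v)P^*$, where the invertible signed kernels $L_v$ have rows of mass one and satisfy
$$K_v(\xi,\cdot)=\int L_v(\xi,dx)\,K_v'(x,\cdot).\tag{3}$$
Define $\Gamma(d\xi,dx)=P_D^*(d\xi)\prod_{v\in D}L_v(\xi_v,dx_v)$, and let $A(\xi,\cdot)=\mathrm{Law}(X_a^*\mid X_D^*=\xi)$.

Under both latent laws, $a$ and $b$ are independent given $D$. Applying $L_a^{-1}\otimes L_b^{-1}$ to $P'_{D\cup\{a,b\}}$ therefore gives
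$$\int_\xi\Gamma(d\xi,dx)\,A(\xi,dz)\,k_b(dy\mid\xi)=P_D'(dx)\,A'(x,dz)\,B'(x,dy),\tag{4}$$
where $A'$ and $B'$ are bounded signed kernels with rows of mass one.

**Step 2: Completeness.** Fix a half-line $H$. Evaluate (4) on $z\in H$ and subtract $A'(x,H)$ times its value on $z\in\mathbb R$. For every Borel set $E\subseteq\mathbb R^D$,
$$\int 1_E(x)\,[A(\xi,H)-A'(x,H)]\,k_b(dy\mid\xi)\,\Gamma(d\xi,dx)=0 .$$
Apply completeness to the bounded function
$$h(\xi)=\int_E[A(\xi,H)-A'(x,H)]\prod_{v\in D}L_v(\xi_v,dx_v).$$
It follows that the signed measure $[A(\xi,H)-A'(x,H)]\,\Gamma$ vanishes on rectangles, and hence vanishes. Using all half-lines with rational endpoints gives $A(\xi,\cdot)=A'(x,\cdot)$ for $|\Gamma|$-almost every $(\xi,x)$.

**Step 3: Injectivity.** Put $\Gamma_v(d\xi_v,dx_v)=P_v^*(d\xi_v)L_v(\xi_v,dx_v)$. Since $p_D>0$, the measures $|\Gamma|$ and $\bigotimes_{v\in D}|\Gamma_v|$ have the same null sets. By Fubini's theorem, we can fix the pairs $(\xi_v,x_v)$ for $v\ne j$ so that injectivity holds and the identity of Step 2 holds $|\Gamma_j|$-almost everywhere.

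An injective Borel map between standard Borel spaces has a Borel left inverse. Hence $\xi_j=T(x_j)$ holds $|\Gamma_j|$-almost everywhere for some Borel function $T$. The second marginal of $\Gamma_j$ is $P_j'$, so $\Gamma_j$ is the image of $P_j'$ under $x\mapsto(T(x),x)$. In particular, $\Gamma_j$ is nonnegative. For almost every $\xi$, the row $L_j(\xi,\cdot)$ is thus a probability measure carried by $T^{-1}(\xi)$.

**Step 4: Majority.** If such a $\xi$ had $T(\xi)\ne\xi$, then $L_j(\xi,\{\xi\})=0$. Since $K_j'(x,\{\xi\})<1/2$ for $x\neq\xi$, equation (3) would give $K_j(\xi,\{\xi\})\le1/2$, which is excluded. So $T$ is the identity Lebesgue-almost everywhere, and hence $P_j'$-almost everywhere. Therefore $L_j(\xi,\cdot)=\delta_\xi$ for almost every $\xi$, and (3) proves the claim.

**Step 5: The assumptions can be met.** Take $a,b$ from Lemma A.1 and start from a faithful linear Gaussian model. Since $a$ and $j$ are d-connected given $D\setminus\{j\}$, the mean of $A(\xi,\cdot)$ has nonzero slope in $\xi_j$. This gives injectivity.

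Without changing the law of $(X_a^*,X_D^*)$, replace the mechanism of $b$ by the regular kernel
$$k_b(y\mid\xi)=\phi(y)\Big(1+\sum_{n\ge1}2^{-n-1}\psi_n(\xi)\chi_n(y)\Big).$$
Here the $\psi_n$ enumerate the sines and cosines with rational frequency vectors. Each $\chi_n$ is continuous, nonzero, bounded by one and supported in $(n,n+1)$, with $\int\phi\chi_n=0$.

If $E[h(X_D^*)\mid X_b^*]=0$, then values $y<0$ give $\int hp_D=0$, and values $y\in(n,n+1)$ give $\int hp_D\psi_n=0$. The Fourier transform of $hp_D$ therefore vanishes, so $h=0$ almost everywhere. This gives completeness. ∎
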